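# A path-following method with $O(\sqrt k\log(1/\varepsilon))$ iterations for the inverse damped gyroscopic eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The inverse damped gyroscopic eigenvalue problem (IDGEP) asks for the nearest quadratic pencil of order $n$ that has positive semidefinite mass and stiffness matrices and $k$ prescribed eigenpairs with independent eigenvectors. For nonzero eigenvalues, Lu and Zhang computed an $\varepsilon$-feasible and $\varepsilon$-optimal solution with $O(\varepsilon^{-1})$ accelerated proximal gradient (APG) calls. We give a Newton-type method that needs at most $170\sqrt k\,\ell$ iterations, where $\ell$ is logarithmic in $1/\varepsilon$, $k$ and the norms of the data. Zero eigenvalues are allowed, and no constraint qualification is needed. General interior-point theory gives $\sqrt n$ in place of $\sqrt k$. In exact arithmetic, with the customary charges for spectral decompositions, the total cost is $O(n^3+n^2k^{5/2}\ell+k^{13/2}\ell^4)$. Hence, when $k^{5/2}\ell^{4/3}\le n$, the whole problem has the same order of cost as one APG call.

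**Keywords** Inverse damped gyroscopic eigenvalue problem · Augmented Lagrangian · Path-following method · Iteration-complexity

**Mathematics Subject Classification** 65F18 · 65K05 · 90C22 · 90C25 · 90C51

## 1 Introduction

We first fix the notation.

- $\mathscr S^n$, $\mathscr S^n_+$ and $\mathscr K^n$ are the sets of real symmetric, positive semidefinite and skew-symmetric matrices of order $n$. We put $\operatorname{sym}A=(A+A^T)/2$ and $\operatorname{skew}A=(A-A^T)/2$.
- $\|\cdot\|$ is the Frobenius norm, also on product spaces, $\|\cdot\|_2$ is the spectral norm, and $A^\dagger$ is the pseudoinverse. For a positive definite operator $Q$, we write $\|V\|_Q=\langle V,QV\rangle^{1/2}$.
- $\Omega_0=\mathscr S^n\times\mathscr S^n\times\mathscr S^n\times\mathscr K^n\times\mathscr K^n$ and $\Omega=\mathscr S^n_+\times\mathscr S^n\times\mathscr S^n_+\times\mathscr K^n\times\mathscr K^n$. The components of $z\in\Omega_0$ are $z_M,z_C,z_K,z_G,z_N$. The metric projection onto a closed convex set $\mathscr C$ is $\Pi_{\mathscr C}$.

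A damped gyroscopic system $M\ddot u+(C+G)\dot u+(K+N)u=0$ is described by a point $x=(M,C,K,G,N)\in\Omega$. In model updating, one has an estimate $x_0=(M_0,C_0,K_0,G_0,N_0)\in\Omega_0$ and measured eigendata $X\in\mathbb R^{n\times k}$, $\Lambda\in\mathbb R^{k\times k}$, with $\operatorname{rank}X=k$. One seeks the point of $\Omega$ nearest to $x_0$ for which
$$MX\Lambda^2+(C+G)X\Lambda+(K+N)X=0.$$
Let $X=UR$ with $U^TU=I_k$ and $R$ nonsingular, and let $S=R\Lambda R^{-1}$. The IDGEP is
$$(\mathscr P)\qquad\min\ \Phi(x):=\tfrac12\|x-x_0\|^2\quad\text{s.t.}\quad \mathscr H(x):=MUS^2+(C+G)US+(K+N)U=0,\quad x\in\Omega .$$
The origin is feasible, so $(\mathscr P)$ has a unique solution $x_*$, and $\Phi_*:=\Phi(x_*)\le\frac12\|x_0\|^2$. A point $x\in\Omega$ is *$\varepsilon$-feasible and $\varepsilon$-optimal* if
$$\|\mathscr H(x)\|\le\varepsilon,\qquad\Phi(x)\le\Phi_*+\varepsilon .$$
This implies the criterion of [9], whose two residuals $\mathscr H_1,\mathscr H_2$ satisfy $\|\mathscr H_1\|^2+\|\mathscr H_2\|^2=\|\mathscr H\|^2$. Throughout, $0<\varepsilon\le1$ and
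$$\beta=(1+\|S\|_2^2+\|S\|_2^4)^{1/2},\qquad\Delta=\max\{1,\|x_0\|\},\qquad\ell=\log\frac{16k\beta\Delta}{\varepsilon}.\tag{1.1}$$

Bai, Chu and Sun [1] solved the symmetric problem ($G=N=0$) by a quadratically convergent dual Newton method. Xiao, Gu and Zhang [17] treated the IDGEP by a smoothing Newton method under constraint nondegeneracy, without a complexity bound. Lu and Zhang [9, Theorem 4.2] supplied such a bound for nonsingular $\Lambda$. Their augmented Lagrangian method takes $O(\log\varepsilon^{-1})$ outer iterations and $O(\varepsilon^{-1})$ APG calls in total. Each call involves spectral decompositions of order $n$.

General theory offers better bounds. For strongly convex problems with linear constraints, first-order augmented Lagrangian methods attain $O(\varepsilon^{-1/2})$, up to a logarithm [14, 18]. This order is optimal for that class [12]. Interior-point methods take $O(\sqrt n\log\varepsilon^{-1})$ Newton steps [11]. Dai, Diao, Liu and Zhang [6] recently obtained the same order for a smoothing Newton method. The barrier of Song and Zhang [13] gives about $\sqrt m$ steps for semidefinite programs with $m$ constraints, but $(\mathscr P)$ has $nk$ of them.

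In applications, $k$ is much smaller than $n$. The method of this paper exploits this and has the following features, for every $\Lambda$.

(a) It finds an $\varepsilon$-feasible and $\varepsilon$-optimal point in at most $170\sqrt k\,\ell$ iterations (Theorem 4.1). The order $n$ enters only through $\log\Delta$, and the eigendata enter only through $k$ and $\log\beta$.

(b) In the cost model of Sect. 5, it can be run with four dense spectral decompositions of order $n$ in total. Its cost is $O(n^3+n^2k^{5/2}\ell+k^{13/2}\ell^4)$ (Theorem 5.1).

(c) With $\ell$ replaced by $O(\ell+\log(1+\|S^\dagger\|_2))$, it yields an exactly feasible point within distance $\varepsilon$ of $x_*$ (Corollary 4.5).

The method uses second-order information, and its advantage is for $k\ll n$. For completeness, we also show that $O(\log\varepsilon^{-1})$ APG calls suffice after an elimination, with a constant proportional to $1+\|S\|_2+\|S^\dagger\|_2$ (Proposition 4.6). Results (a)–(c) avoid this polynomial dependence on the conditioning.

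Smoothing a dual function by a self-concordant barrier and following its minimizers is an established technique [6, 10, 15]. The function $p$ below is the Chen–Harker–Kanzow–Smale smoothing function; see [5]. Our contribution consists of two further steps. First, the motion of the path is controlled by the *rank* of the matrices in the range of $\mathscr H^*$, and not by their order (Lemma 2.3). This carries the familiar trace estimate for $-\log\det$ over to the smoothed dual of a quadratic problem. Second, the Hessian has an inexpensive preconditioner with condition number at most $12$ (Lemmas 3.1 and 5.1). It groups eigenvalues by magnitude, an idea related to those in [16, 19].

Section 2 collects technical results, and Sect. 3 describes the method. Section 4 establishes its iteration-complexity, and Sect. 5 its arithmetic cost. Section 6 concludes.

## 2 Technical results

A convex $C^3$ function $\psi$ on an open convex set is *self-concordant* if $|D^3\psi[d,d,d]|\le2(D^2\psi[d,d])^{3/2}$ and $\psi$ tends to $+\infty$ at the boundary. We use the following facts from [11, Chapter 2]. The function $-\log\det$ is self-concordant. The property is preserved by sums, by adding convex quadratics and by affine substitutions. For functions with positive definite Hessians, it is also preserved by Fenchel conjugation.

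**Lemma 2.1** *Let $\psi$ be self-concordant, let $Q=\nabla^2\psi(z)\succ0$, and let $\delta=\|d\|_Q<1$. Then*
$$(1-\delta)^2Q\preceq\nabla^2\psi(z+d)\preceq(1-\delta)^{-2}Q,\tag{2.1}$$
$$\|\nabla\psi(z+d)-\nabla\psi(z)-Qd\|_{Q^{-1}}\le\frac{\delta^2}{1-\delta}.\tag{2.2}$$

Here (2.1) is [11, Theorem 2.1.1], and (2.2) follows by integrating it along the segment.

For $z\in\Omega_0$, define
$$g(z)=\max\big\{\langle z,u\rangle-\tfrac12\|u\|^2+\log\det u_M+\log\det u_K:\ u\in\Omega_0,\ u_M\succ0,\ u_K\succ0\big\}.$$
We also need the scalar functions
$$p(s)=\frac{s+\sqrt{s^2+4}}2,\qquad w(v)=\frac v{1+v}\quad(v>0).$$
Note that $p(s)p(-s)=1$, that $s=p(s)-1/p(s)$, and that $0<p(s)-\max\{s,0\}\le1$. The function $w$ is increasing, and $w(cv)\le cw(v)$ for $c\ge1$. For a spectral decomposition $A=\Theta\operatorname{diag}(s_i)\Theta^T$, let $p_i=p(s_i)$ and
$$p(A)=\Theta\operatorname{diag}(p_i)\Theta^T,\qquad q_A(E)=\sum_{i,j}w(p_ip_j)\,(\Theta^TE\Theta)_{ij}^2\quad(E\in\mathscr S^n).$$

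**Lemma 2.2** *The function $g$ is finite and self-concordant on $\Omega_0$. Its gradient is $\nabla g(z)=(p(z_M),z_C,p(z_K),z_G,z_N)$, and*
$$\|E\|_z^2:=\langle E,\nabla^2g(z)E\rangle=q_{z_M}(E_M)+q_{z_K}(E_K)+\|E_C\|^2+\|E_G\|^2+\|E_N\|^2 .$$
*In particular, $0\prec\nabla^2g(z)\preceq I$.*

*Proof* The function $g$ is the conjugate of a strongly convex self-concordant function, and its gradient is the maximizer $u$. The equation $z_M=u_M-u_M^{-1}$ gives $u_M=p(z_M)$. The corresponding block of the Hessian is the inverse of $E\mapsto E+u_M^{-1}Eu_M^{-1}$. In an eigenbasis of $z_M$, this inverse multiplies $E_{ij}$ by $(1+1/(p_ip_j))^{-1}=w(p_ip_j)$. The $K$-block is identical, and the other blocks are quadratic. □

The next lemma is the source of the factor $\sqrt k$.

**Lemma 2.3** *Let $z,E\in\Omega_0$ and $a\ge1$.*

(i) $\nabla^2g(az)\succeq a^{-2}\nabla^2g(z)$.

(ii) *If $E_M$ and $E_K$ have rank at most $2k$, then*
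$$|\langle E,\nabla g(az)-a\nabla g(z)\rangle|\le4(a-1)\sqrt k\,\|E\|_z.$$

(iii) *If $z_M$ and $z_K$ have rank at most $2k$, then $\|z\|_z^2\le\langle z,\nabla g(z)\rangle+8k$.*

*Proof* (i) For $s\ge0$, we have $p(s)\le p(as)\le ap(s)$. Together with $p(s)p(-s)=1$, this gives $p(as)\ge p(s)/a$ for all real $s$. Hence $w(p(as_i)p(as_j))\ge a^{-2}w(p_ip_j)$. Since $z_M$ and $az_M$ share an eigenbasis, as do $z_K$ and $az_K$, the claim follows from Lemma 2.2.

(ii) Only the $M$- and $K$-blocks contribute. With $r(s)=\sqrt{s^2+4}=p(s)+1/p(s)$,
$$0\le ap(s)-p(as)=\frac{2(a^2-1)}{ar(s)+r(as)}\le\frac{2(a-1)}{r(s)}.$$
Thus, in an eigenbasis of $z_M$, we have $ap(z_M)-p(az_M)=2(a-1)D$, where $D=\operatorname{diag}(d_i)$ and $0\le d_i\le p_i/(1+p_i^2)$. Therefore
$$d_id_j\le\frac{p_ip_j}{(1+p_i^2)(1+p_j^2)}\le w(p_ip_j).$$
The symmetric matrix $D^{1/2}E_MD^{1/2}$ has at most $2k$ nonzero eigenvalues. So
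$$|\langle D,E_M\rangle|=|\operatorname{Tr}(D^{1/2}E_MD^{1/2})|\le\sqrt{2k}\,\|D^{1/2}E_MD^{1/2}\|\le\sqrt{2k\,q_{z_M}(E_M)} .$$
Add the same estimate for the $K$-block and apply the Cauchy–Schwarz inequality.

(iii) The difference $\|z\|_z^2-\langle z,\nabla g(z)\rangle$ is the sum, over the eigenvalues $s$ of $z_M$ and $z_K$, of
$$s^2w(p(s)^2)-sp(s)=\frac{2(1-p(s)^2)}{1+p(s)^2}.$$
Each term is at most $2$ and vanishes when $s=0$. At most $4k$ of these eigenvalues are nonzero. □

Put $F=US^2$. The adjoint of $\mathscr H$ is
$$\mathscr H^*V=\big(\operatorname{sym}(VF^T),\ \operatorname{sym}(VS^TU^T),\ \operatorname{sym}(VU^T),\ \operatorname{skew}(VS^TU^T),\ \operatorname{skew}(VU^T)\big).\tag{2.3}$$

**Lemma 2.4** *For $V\in\mathbb R^{n\times k}$, the $M$- and $K$-components of $\mathscr H^*V$ have rank at most $2k$, and $\|\mathscr H^*V\|\le\beta\|V\|$. For $z\in\Omega_0$,*
$$\|\mathscr H(\nabla g(z)-\Pi_\Omega(z))\|\le\sqrt{2k}\,\beta.\tag{2.4}$$

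*Proof* The rank bound is clear from (2.3), which also gives $\|\mathscr H^*V\|^2\le\|VF^T\|^2+\|VS^T\|^2+\|V\|^2\le\beta^2\|V\|^2$. Next, $\nabla g(z)-\Pi_\Omega(z)=(A_1,0,A_2,0,0)$ with $0\preceq A_i\preceq I$. The left side of (2.4) is therefore at most $\|F\|+\|U\|\le\sqrt k(\|S\|_2^2+1)\le\sqrt{2k}\,\beta$. □

## 3 The path-following method for the IDGEP

For $t\ge0$ and $\rho>0$, consider the self-concordant function
$$f_{t,\rho}(Y)=g(tx_0+\mathscr H^*Y)+\frac\rho2\|Y\|^2,\qquad Y\in\mathbb R^{n\times k}.$$
For $t>0$, minimizing $f_{t,\rho}$ is, after the substitution $Y=t\Gamma$, the dual of
$$\min_x\ \Phi(x)+\frac1{2\rho}\|\mathscr H(x)\|^2-\frac1{t^2}(\log\det M+\log\det K).$$
This is the first augmented Lagrangian subproblem of [9], with a barrier added. We shall solve this single subproblem, with small $\rho$ and large $t$, by continuation.

With a triple $(Y,t,\rho)$ we associate
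$$z=tx_0+\mathscr H^*Y,\qquad\nabla f=\mathscr H\nabla g(z)+\rho Y,\qquad Q=\mathscr H\nabla^2g(z)\mathscr H^*+\rho I,$$
and the Newton decrement $\lambda(Y,t,\rho)=\|\nabla f\|_{Q^{-1}}$. By Lemmas 2.2 and 2.4,
$$\|V\|_Q^2=\|\mathscr H^*V\|_z^2+\rho\|V\|^2,\qquad\rho I\preceq Q\preceq(\beta^2+\rho)I.\tag{3.1}$$

### 3.1 The preconditioner

By (2.3),
$$\|V\|_Q^2=q_{z_M}(\operatorname{sym}(VF^T))+q_{z_K}(\operatorname{sym}(VU^T))+\|VS^T\|^2+\|\operatorname{skew}(VU^T)\|^2+\rho\|V\|^2 .$$
We simplify the first two terms.

Let $z_M=\Theta_M\operatorname{diag}(s_i)\Theta_M^T$ and $p_i=p(s_i)$. Partition $\{1,\dots,n\}$ into groups $I_1,\dots,I_L$ as follows. The number $\pi_b$ is the smallest $p_i$ whose index is not yet assigned, and $I_b$ consists of the unassigned indices with $p_i<2\pi_b$. Then $\pi_{b+1}\ge2\pi_b$. Since $(1+|s|)^{-1}\le p(s)\le1+|s|$, we have
$$L\le1+2\log_2(1+\|z_M\|_2).\tag{3.2}$$
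Let $\tilde q$ be obtained from $q_{z_M}$ by replacing $w(p_ip_j)$ with $w_{bc}:=w(\pi_b\pi_c)$ for $i\in I_b$, $j\in I_c$. Define the self-adjoint operator $B$ by
$$\langle V,BV\rangle=\tilde q(\operatorname{sym}(VF^T))+q_{z_K}\big(U\operatorname{sym}(U^TV)U^T\big)+\|VS^T\|^2+\|\operatorname{skew}(VU^T)\|^2+\rho\|V\|^2.\tag{3.3}$$

**Lemma 3.1** $\frac13B\preceq Q\preceq4B$.

*Proof* The properties of $w$ give $\tilde q\le q_{z_M}\le4\tilde q$. Write $V=UU^TV+V'$, so that $U^TV'=0$, and put $\nu=\|\operatorname{skew}(VU^T)\|^2$. Then
$$\nu=\|\operatorname{skew}(U^TV)\|^2+\tfrac12\|V'\|^2,\qquad q_{z_K}(\operatorname{sym}(V'U^T))\le\|\operatorname{sym}(V'U^T)\|^2=\tfrac12\|V'\|^2\le\nu.$$
Let $\alpha$ and $\alpha'$ be the terms containing $q_{z_K}$ in $\|V\|_Q^2$ and in (3.3), respectively. Their arguments differ by $\operatorname{sym}(V'U^T)$. Hence $\alpha\le2\alpha'+2\nu$ and $\alpha'\le2\alpha+2\nu$, so
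$$\tfrac13(\alpha'+\nu)\le\alpha+\nu\le3(\alpha'+\nu).$$
The remaining terms coincide. □

### 3.2 The algorithms

**Algorithm 1** Correction of $(Y,t,\rho)$

1. Compute spectral decompositions of $z_M$ and $z_K$. Form $\nabla f$ and $B$, and set $d_0=0$.
2. For $j=0,\dots,39$, set $d_{j+1}=d_j-\frac14B^{-1}(\nabla f+Qd_j)$.
3. Replace $Y$ by $Y+d_{40}$.

**Algorithm 2** Path-following method for the IDGEP

1. Set $a=1+1/(40\sqrt k)$, $Y=0$, $t=0$ and $\rho=128k\beta^2$.
2. While $\rho>\varepsilon^2/(2\Delta^2)$, replace $\rho$ by $\rho/a$ and call Algorithm 1.
3. Set $t=1/(12\Delta)$ and call Algorithm 1.
4. While $t<2\beta\sqrt{k/(\rho\varepsilon)}$, replace $(Y,t)$ by $(aY,at)$ and call Algorithm 1.
5. Return $x=\Pi_\Omega(x_0+t^{-1}\mathscr H^*Y)$.

An *iteration* is one call of Algorithm 1. Like an APG call in [9], it requires spectral decompositions for the mass and stiffness blocks.

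## 4 Convergence results and the iteration-complexity analysis

We first show that the iterates stay close to the path.

**Lemma 4.1** *If $\lambda\le1/4$ before a call of Algorithm 1, then $\lambda\le1/8$ after it.*

*Proof* By Lemma 3.1, the operator $\mathscr T=\frac14Q^{1/2}B^{-1}Q^{1/2}$ has its spectrum in $[1/12,1]$. The residuals $u_j=Q^{-1/2}(\nabla f+Qd_j)$ satisfy $u_{j+1}=(I-\mathscr T)u_j$ and $\|u_0\|=\lambda$. Hence
$$\|u_{40}\|\le(11/12)^{40}\lambda\le\lambda/32,\qquad\|d_{40}\|_Q=\|(I-(I-\mathscr T)^{40})u_0\|\le\lambda.$$
By Lemma 2.1, the new decrement is at most
$$\frac1{1-\lambda}\Big(\frac\lambda{32}+\frac{\lambda^2}{1-\lambda}\Big)\le\frac1{96}+\frac19<\frac18.\qquad\square$$

**Lemma 4.2** *In Algorithm 2, $\lambda\le1/4$ before each call of Algorithm 1, and $\lambda\le1/8$ after each call.*

*Proof* Initially $z=0$. By (2.4) and (3.1), $\lambda\le\sqrt{2k}\,\beta/\sqrt\rho=1/8$. In view of Lemma 4.1, it suffices to show that each update takes a triple with $\lambda\le1/8$ to one with $\lambda'\le1/4$. Primes denote updated quantities. Note that $a\le41/40$.

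*The update in Step 2.* Here $z=\mathscr H^*Y$. By Lemmas 2.3(iii) and 2.4,
$$\|Y\|_Q^2=\|z\|_z^2+\rho\|Y\|^2\le\langle Y,\nabla f\rangle+8k\le\lambda\|Y\|_Q+8k.$$
Thus $\|Y\|_Q\le\lambda+\sqrt{8k}\le3\sqrt k$, and
$$\|\rho Y\|_{Q^{-1}}\le\sqrt\rho\,\|Y\|\le\|Y\|_Q\le3\sqrt k.$$
Since $\nabla f'=\nabla f-(1-1/a)\rho Y$ and $Q'\succeq Q/a$, we obtain
$$\lambda'\le\sqrt a\,\Big(\frac18+\frac3{40}\Big)<\frac14 .$$

*The update in Step 3.* Here $z'=z+x_0/(12\Delta)$, so $\|z'-z\|_z\le1/12$. Lemma 2.1, applied to $g$, gives $Q'\succeq(11/12)^2Q$. It also gives, for every $V$,
$$|\langle V,\nabla f'-\nabla f\rangle|=|\langle\mathscr H^*V,\nabla g(z')-\nabla g(z)\rangle|\le\Big(\frac1{12}+\frac1{132}\Big)\|\mathscr H^*V\|_z\le\frac1{11}\|V\|_Q.$$
Hence $\lambda'\le\frac{12}{11}(\frac18+\frac1{11})<\frac14$.

*The update in Step 4.* Here $z'=az$ and
$$\nabla f'=a\nabla f+\mathscr H(\nabla g(az)-a\nabla g(z)).$$
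Apply Lemma 2.3(ii) with $E=\mathscr H^*V$ for arbitrary $V$. It shows that the last term has $Q^{-1}$-norm at most $4(a-1)\sqrt k=1/10$. Lemma 2.3(i) gives $Q'\succeq a^{-2}Q$. Hence
$$\lambda'\le a\Big(\frac a8+\frac1{10}\Big)<\frac14.\qquad\square$$

The output is obtained from the exact projection $\Pi_\Omega$ and not from $\nabla g$. This keeps the order $n$ out of the next estimate.

**Lemma 4.3** *The output $x$ of Algorithm 2 satisfies*
$$\Phi(x)+\frac1{2\rho}\|\mathscr H(x)\|^2\le\Phi_*+\frac\varepsilon2\le\Delta^2 .\tag{4.1}$$

*Proof* Let $\Gamma=Y/t$ and $e=\mathscr H(x)+\rho\Gamma$. Since $\Omega$ is a cone, $tx=\Pi_\Omega(z)$. Therefore
$$te=\nabla f-\mathscr H(\nabla g(z)-\Pi_\Omega(z)).$$
By Lemma 4.2, (3.1), (2.4) and $\rho\le1/2$,
$$t\|e\|\le\tfrac18\sqrt{\beta^2+\rho}+\sqrt{2k}\,\beta\le2\sqrt k\,\beta.$$
The stopping rule in Step 4 now gives $\|e\|^2\le\rho\varepsilon$.

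The point $x$ minimizes $\Phi(\cdot)-\langle\Gamma,\mathscr H(\cdot)\rangle$ over $\Omega$. Comparing it with $x_*$ yields
$$\Phi(x)-\Phi_*\le\langle\Gamma,\mathscr H(x)\rangle=\frac{\langle e,\mathscr H(x)\rangle-\|\mathscr H(x)\|^2}\rho\le\frac{\|e\|^2-\|\mathscr H(x)\|^2}{2\rho}.$$
This proves the first inequality. The second follows from $\Phi_*\le\Delta^2/2$ and $\varepsilon\le1$. □

We can now state the main result.

**Theorem 4.1** *Let $X\in\mathbb R^{n\times k}$ have rank $k$, let $\Lambda\in\mathbb R^{k\times k}$ and $x_0\in\Omega_0$ be arbitrary, and let $0<\varepsilon\le1$. Algorithm 2 returns an $\varepsilon$-feasible and $\varepsilon$-optimal solution of $(\mathscr P)$ after at most*
$$170\sqrt k\,\log\frac{16k\beta\Delta}{\varepsilon}$$
*iterations, where $\beta$ and $\Delta$ are given by (1.1).*

*Proof* By (4.1), $\Phi(x)\le\Phi_*+\varepsilon/2$ and $\|\mathscr H(x)\|^2\le2\rho\Delta^2\le\varepsilon^2$.

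To count the iterations, note that $\log a\ge1/(41\sqrt k)$. Step 2 has to reduce $\rho$ by the factor $256k\beta^2\Delta^2/\varepsilon^2\le\exp(2\ell)$, so it takes at most $1+82\sqrt k\,\ell$ iterations. On leaving it, $\rho\ge\varepsilon^2/(4\Delta^2)$. Step 4 therefore has to increase $t$ by a factor of at most $48\sqrt k\,\beta\Delta^2\varepsilon^{-3/2}\le\exp(2\ell)$. This also takes at most $1+82\sqrt k\,\ell$ iterations. The total is at most $3+164\sqrt k\,\ell\le170\sqrt k\,\ell$. □

We turn to exact feasibility. If $\Lambda$ is singular, no feasible $K$ is positive definite, and we use a simple instance of facial reduction [3]. Let $P=U(I-S^\dagger S)U^T$, the orthogonal projector onto $U\ker S$. Put $\bar P=I-P$ and
$$\Omega_1=\{(M,K,N)\in\mathscr S^n_+\times\mathscr S^n_+\times\mathscr K^n:\ KP=NP=0\}.$$

**Lemma 4.4** *Let $x=(M,C,K,G,N)\in\Omega$ and $\eta=\|\mathscr H(x)\|$.*

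(i) *If $\eta=0$, then $(M,K,N)\in\Omega_1$.*

(ii) *If $(M,K,N)\in\Omega_1$, the nearest feasible point with the same $M,K,N$ is obtained by subtracting $\mathscr H(x)S^\dagger U^T$ from $C+G$. Its distance from $x$ is $\|\mathscr H(x)S^\dagger\|$.*

(iii) *Replace $(K,N)$ by $(\bar PK\bar P,\bar PN\bar P)$ and then apply* (ii). *The resulting feasible point $\hat x$ satisfies*
$$\|\hat x-x\|\le3(1+\|S^\dagger\|_2)(\eta+\zeta),\qquad\zeta:=(\sqrt k\,\|K\|_2\,\eta)^{1/2}.$$

*Proof* We have
$$\mathscr H(x)(I-S^\dagger S)U^T=(K+N)P.\tag{4.2}$$
Thus $\|(K+N)P\|\le\eta$, and $\operatorname{Tr}(PKP)=\langle P,(K+N)P\rangle\le\sqrt k\,\eta$. Since $K^2\preceq\|K\|_2K$, it follows that $\|KP\|\le\zeta$ and $\|NP\|\le\eta+\zeta$. This proves (i).

In case (ii), (4.2) gives $\mathscr H(x)=\mathscr H(x)S^\dagger S$. So the equation $DUS=-\mathscr H(x)$ for the change $D$ of $C+G$ is solvable. Its solution of least norm is $-\mathscr H(x)S^\dagger U^T$. The changes of $C$ and $G$ are $\operatorname{sym}D$ and $\operatorname{skew}D$, and their joint norm is $\|D\|$.

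For (iii), every symmetric or skew-symmetric $A$ satisfies $\|A-\bar PA\bar P\|^2\le2\|AP\|^2$. The first replacement therefore moves $x$ by at most $2(\eta+\zeta)$, and it leaves a residual of at most $3(\eta+\zeta)$. Now apply (ii). □

**Corollary 4.5** *Run Algorithm 2 with accuracy*
$$\varepsilon'=\frac{\varepsilon^4}{3000\,k\Delta^3(1+\|S^\dagger\|_2)^2},$$
*and apply Lemma 4.4(iii) to its output. The resulting point $\hat x$ is feasible, $\Phi(\hat x)\le\Phi_*+\varepsilon^2/2$, and $\|\hat x-x_*\|\le\varepsilon$. The number of iterations is $O(\sqrt k\,(\ell+\log(1+\|S^\dagger\|_2)))$.*

*Proof* By (4.1), $\|x-x_0\|\le\sqrt2\Delta$, so $\|K\|_2\le3\Delta$. Since $\eta\le\varepsilon'$, we get $\eta+\zeta\le3\sqrt{k\Delta\varepsilon'}$. Hence $\delta:=\|\hat x-x\|\le\varepsilon^2/(6\Delta)$, and
$$\Phi(\hat x)\le\Phi_*+\tfrac12\varepsilon'+\sqrt2\Delta\delta+\tfrac12\delta^2\le\Phi_*+\tfrac12\varepsilon^2.$$
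Strong convexity gives $\frac12\|\hat x-x_*\|^2\le\Phi(\hat x)-\Phi_*$. The iteration count follows from Theorem 4.1. □

Lemma 4.4 also yields a bound for APG alone. The approach of reducing first and then applying a fast gradient method follows the treatment of the semidefinite Procrustes problem in [7].

**Proposition 4.6** *Let $\chi=(1+\|S\|_2^2+\|S^\dagger\|_2^2)^{1/2}$. A feasible point $x$ with $\Phi(x)\le\Phi_*+\varepsilon$ can be computed with $\lceil\chi\log(\Delta^2/\varepsilon)\rceil$ APG calls (or one call, if this number is zero).*

*Proof* For $y=(M,K,N)$, put
$$\Psi(y)=\tfrac12\|y-(M_0,K_0,N_0)\|^2+\tfrac12\|\mathscr H(M,C_0,K,G_0,N)S^\dagger\|^2.$$
For $y\in\Omega_1$, Lemma 4.4(ii) shows that $\Psi(y)$ is the least value of $\Phi$ over feasible points with these $M,K,N$, and it gives the minimizing point. By Lemma 4.4(i), $\min_{\Omega_1}\Psi=\Phi_*$. Let $y_*$ be the minimizer.

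The function $\Psi$ is $1$-strongly convex. Since $\|S^2S^\dagger\|_2\le\|S\|_2$, its gradient is $\chi^2$-Lipschitz. Moreover,
$$\Pi_{\Omega_1}(y)=\big(\Pi_{\mathscr S^n_+}(M),\ \Pi_{\mathscr S^n_+}(\bar PK\bar P),\ \bar PN\bar P\big).$$
Starting from $y^0=v^0=0$, set
$$y^{j+1}=\Pi_{\Omega_1}\big(v^j-\chi^{-2}\nabla\Psi(v^j)\big),\qquad v^{j+1}=y^{j+1}+\frac{\chi-1}{\chi+1}(y^{j+1}-y^j).$$
The standard estimate for this scheme [2, Theorem 10.42] is
$$\Psi(y^j)-\Phi_*\le(1-1/\chi)^j\big(\Psi(0)-\Phi_*+\tfrac12\|y_*\|^2\big).$$
The last factor is at most $2\Psi(0)\le2\Phi(0)\le\Delta^2$, which proves the claim. □

## 5 Implementation details

We count operations in exact real arithmetic. As in [9], spectral decompositions are treated as exact. We charge $O(n^3)$ operations for a dense symmetric matrix of order $n$. We charge $O(n^2)$ for a rank-one modification of a diagonal matrix, eigenvectors included [4, 8].

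### 5.1 Inverting the preconditioner

The operator $B$ acts on a space of dimension $nk$. It splits into one dense block of order at most $Lk^2$ and at most $L$ right multiplications by $k\times k$ matrices.

Let $\Theta_K$ be an orthogonal eigenvector matrix of $z_K$.

**Lemma 5.1** *Suppose that the eigenvalues of $z_M,z_K$ and the matrices $\Theta_M^TU$, $\Theta_K^TU$ are known. Then an equation $BV=V^0$, with $V$ and $V^0$ expressed in the basis $\Theta_M$, can be solved in $O(n^2k^2+k^3\min\{n,Lk\}^3)$ operations.*

*Proof* The second term of (3.3) is $\kappa(\operatorname{sym}(U^TV))$, where
$$\kappa(A)=\sum_{i,j}\omega_{ij}(u_i^TAu_j)^2.$$
Here $u_i^T$ are the rows of $\Theta_K^TU$, and $\omega_{ij}$ are the weights of $q_{z_K}$. The $k^4$ coefficients of $\kappa$ are the entries of $\Xi^T(\omega_{ij})\Xi$, where $\Xi\in\mathbb R^{n\times k^2}$ has rows $u_i^T\otimes u_i^T$. They can be computed in $O(n^2k^2+nk^4)$ operations, and $nk^4\le n^2k^2+k^6$.

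From now on, express $U$, $F$ and $V$ in the basis $\Theta_M$. This does not change $U^TV$. Let $U_b$ and $F_b=U_bS^2$ be the blocks of rows indexed by $I_b$. Let the columns of $W_b$ be an orthonormal basis of the range of $U_b$. Put $W=\operatorname{diag}(W_1,\dots,W_L)\in\mathbb R^{n\times m}$, where $k\le m\le\min\{n,Lk\}$. Then $U=WT$ with $T=W^TU$. Every $V$ has an orthogonal decomposition
$$V=WZ+(V_1^T,\dots,V_L^T)^T,\qquad Z\in\mathbb R^{m\times k},\quad W_b^TV_b=0 .$$
Write $\bar Z=\operatorname{sym}(Z(TS^2)^T)$ and partition it like the columns of $W$. The $(b,c)$ block of $\operatorname{sym}(VF^T)$ is
$$W_b\bar Z_{bc}W_c^T+\tfrac12V_bF_c^T+\tfrac12F_bV_c^T .$$
These three matrices are mutually orthogonal, because $W_b^TV_b=0$ and the range of $F_b$ lies in that of $W_b$, and likewise for $c$. The weight of $\tilde q$ is constant on the block. The same orthogonality holds for $\operatorname{skew}(VU^T)$, and $U^TV=T^TZ$. Consequently,
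$$\langle V,BV\rangle=\langle Z,B_0Z\rangle+\sum_b\operatorname{Tr}(V_bJ_bV_b^T),$$
where
$$\langle Z,B_0Z\rangle=\sum_{b,c}w_{bc}\|\bar Z_{bc}\|^2+\kappa(\operatorname{sym}(T^TZ))+\|ZS^T\|^2+\|\operatorname{skew}(ZT^T)\|^2+\rho\|Z\|^2,$$
$$J_b=\tfrac12\sum_cw_{bc}F_c^TF_c+S^TS+(\tfrac12+\rho)I_k.$$
With $V^0_b$ denoting the row blocks of $V^0$, the solution is
$$Z=B_0^{-1}W^TV^0,\qquad V_b=(I-W_bW_b^T)V^0_bJ_b^{-1}.$$

One application of $B_0$ costs $O(m^2k+k^4)=O(m^2k^2)$. Its matrix, of order $mk$, can therefore be assembled and factored in $O(m^3k^3)$ operations. Finding the groups, the $W_b$, the $J_b^{-1}$ and the $V_b$ costs $O(n^2k^2)$, since $L,k\le n$. □

### 5.2 The total cost

**Theorem 5.1** *Under the assumptions of Theorem 4.1 and in the above cost model, Algorithm 2 can be carried out with four dense spectral decompositions of order $n$ and a total of*
$$O\big(n^3+\sqrt k\,\ell\,(n^2k^2+k^3\min\{n,k\ell\}^3)\big)$$
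*operations. This is $O(n^3+n^2k^{5/2}\ell+k^{13/2}\ell^4)$ in all cases, and $O(n^3)$ if $k^{5/2}\ell^{4/3}\le n$.*

*Proof* We first show that $L=O(\ell)$ in every iteration. By Lemma 4.2 and (3.1), $\|\nabla f_{t,\rho}(Y)\|\le\frac14\sqrt{\beta^2+\rho}$. By Lemma 2.4, $\|\nabla f_{t,\rho}(0)\|\le\beta t\Delta+\sqrt{2k}\,\beta$. Since $f_{t,\rho}$ is $\rho$-strongly convex,
$$\rho\|Y\|\le\tfrac14\sqrt{\beta^2+\rho}+\beta t\Delta+\sqrt{2k}\,\beta.$$
The proof of Theorem 4.1 shows that $t$, $\rho$ and $1/\rho$ are at most $\exp(O(\ell))$. Hence $\|z\|\le t\Delta+\beta\|Y\|\le\exp(O(\ell))$, and (3.2) gives $L=O(\ell)$.

Next, diagonalize $M_0$ and $K_0$ once. In every iteration, $z_M=tM_0+\operatorname{sym}(YF^T)$. For vectors $y$ and $v$,
$$\operatorname{sym}(yv^T)=\tfrac14(y+v)(y+v)^T-\tfrac14(y-v)(y-v)^T.$$
So $z_M$ arises from $tM_0$ through $2k$ symmetric rank-one modifications. Process them one at a time, and transform the remaining vectors after each one. This costs $O(n^2k^2)$ and represents $\Theta_M$ as a product of $2k+1$ orthogonal matrices. The product is never formed. Applying it, or its transpose, to an $n\times k$ matrix costs $O(n^2k^2)$. The matrix $z_K$ is treated in the same way.

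The gradient $\nabla f$ and each product $Qd_j$ require a bounded number of such applications and $O(n^2k)$ further operations. For example, with $\hat F=\Theta_M^TF$ and $\circ$ the entrywise product, the mass block contributes
$$\Theta_M\operatorname{diag}(p_i)\hat F\qquad\text{and}\qquad\Theta_M\big[(w(p_ip_j))_{ij}\circ\operatorname{sym}(\Theta_M^TV\hat F^T)\big]\hat F$$
to $\nabla f$ and $QV$, respectively. By Lemma 5.1, one iteration costs $O(n^2k^2+k^3\min\{n,k\ell\}^3)$.

Step 5 needs two more dense spectral decompositions and $O(n^3)$ operations. Computing $U$, $S$ and $\beta$ costs $O(nk^2)$. Theorem 4.1 now gives the stated total. Finally, $k^{5/2}\ell^{4/3}\le n$ implies both $n^2k^{5/2}\ell\le n^3$ and $k^{13/2}\ell^4\le n^3$. □

**Remark 5.2** Let $k<n$, $X=(I_k,0)^T$ and $M_0=\operatorname{diag}(0,A)$, and let the other estimates vanish. The optimal mass matrix is then $\operatorname{diag}(0,\Pi_{\mathscr S_+^{n-k}}(A))$. So the IDGEP contains the projection onto $\mathscr S^{n-k}_+$ as a special case. For $k^{5/2}\ell^{4/3}\le n$, Theorem 5.1 matches the cost of computing that projection by a spectral decomposition, up to a constant factor.

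## 6 Concluding remarks

We have reduced the iteration bound for the IDGEP from $O(\varepsilon^{-1})$ to $O(\sqrt k\,\ell)$ and removed the assumption that $\Lambda$ is nonsingular. When few eigenpairs are prescribed, the total cost has the order of a single projection onto the semidefinite cone.

The circulatory matrix $N$ is essential only for the preconditioner and for restoring exact feasibility. The proof of Theorem 4.1 therefore also covers the symmetric problem $G=N=0$, if Algorithm 1 is replaced by an exact Newton step.

Our results are worst-case bounds in exact arithmetic. We have not optimized the constants, studied rounding errors or performed numerical experiments. When $k$ is comparable with $n$, the iteration bound has the usual interior-point order, and Proposition 4.6 may give the cheaper method.
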